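\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How many differential equations does a critically loaded multi-server queue need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many ordinary differential equations are needed to track the mean of a time-varying Markovian multi-server queue with abandonments and retrials. The system has size $n$, starts from a Poisson distribution, and runs over a fixed horizon. We allow any Lipschitz equations driven by the current parameters, and we require a worst-case error of at most $\varepsilon\sqrt n$. Suppose that there are $n$ servers, the arrival rate stays within $O(\sqrt n)$ of capacity, and $1/\varepsilon$ is at most polynomial in $n$. Then order $\log^2(1/\varepsilon)$ equations are necessary. An explicit linear system attains this order without retrials, and order $\log^3(1/\varepsilon)$ with retrials. Under general loading, with staffing of polynomially bounded variation and $\varepsilon\ge n^{-2}$, the minimal number is $\varepsilon^{-1/5}$ up to powers of $\log n$. In particular, no fixed number of equations, Gaussian or otherwise, improves the worst-case order $\sqrt n$ of the fluid model's error.
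\end{abstract}

\section{Introduction}\label{sec_intro}
In this paper, we study how large a system of differential equations must be in order to predict the transient behavior of the multi-server queue with abandonments and retrials of Mandelbaum et al.~\cite{MMR}. The rate functions of this call center model have a corner at the point where all servers become busy. Because of the corner, the moment equations are not closed. The literature has dealt with this in two ways.

The first way is through limit theorems. Mandelbaum et al.~\cite{MMR,MMRSR} derive fluid and diffusion limits. Their moments solve a few differential equations, provided that the fluid model spends no time at the corner. This proviso excludes the regime of Halfin and Whitt~\cite{HW}, in which the system \emph{lingers} near critical loading. For smooth rates, Gast et al.~\cite{GBT} improve the order of the fluid error by adding finitely many equations, but their expansions need derivatives that do not exist here.

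The second way is to close the moment equations with a surrogate distribution. It goes back to Rothkopf and Oren~\cite{RO} and Clark~\cite{Clark}. For lingering systems, Ko and Gautam~\cite{KG} average the rates against a Gaussian density. They obtain five equations that are numerically much more accurate than the fluid and diffusion models. Massey and Pender~\cite{MP} add skewness, and Pender and Massey~\cite{PM} treat networks. Much less has been proved. Daw and Pender~\cite{DP} compare the true and fluid moments by inequalities. Engblom and Pender~\cite{EP} bound the error of truncating the Poisson--Charlier expansion of the true distribution, in terms of Sobolev norms of that distribution and a factor that grows with the Poisson parameter. Kuehn~\cite{Kuehn} describes the lack of general accuracy results for closures in other fields as well.

All these methods aim at a small system of equations that is accurate for every time-varying input. We determine how small such a system can be, over \emph{all} closures. We fix a horizon, start a system of large size $n$ from a Poisson distribution, and ask for the mean to within $\varepsilon\sqrt n$. Our contributions are the following.
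\begin{enumerate}
\item For lingering systems with $n$ servers and $1/\varepsilon$ at most polynomial in $n$, order $\log^2(1/\varepsilon)$ equations are necessary. An explicit linear closure attains this order without retrials, and order $\log^3(1/\varepsilon)$ with retrials (Theorem~\ref{theo_linger}). These numbers do not grow with $n$.
\item When the load and the staffing may vary freely, subject to bounds on the rates and a polynomial bound on the variation of the staffing, the minimal number is $\varepsilon^{-1/5}$ up to powers of $\log n$, for $\varepsilon\ge n^{-2}$. For $\varepsilon\ge n^{-1/13}$ the same law holds with constant staffing (Theorem~\ref{theo_general}).
\end{enumerate}
The upper bounds also cover the covariance matrix. As an example, predicting the mean to within one customer takes $\Theta(\log^2 n)$ equations for a lingering queue without retrials, and $n^{1/10+o(1)}$ equations under general loading. To the best of our knowledge, these are the first lower bounds that apply to every closure of a queueing model, and the first closures for lingering systems that provably reach any given accuracy on the scale $\sqrt n$ with a number of equations independent of $n$.

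Several of our tools come from other areas. Geometric meshes are standard in finite element analysis (Gui and Babu\v{s}ka~\cite{GB}), and He and Dai~\cite{HD} use finite elements for stationary many-server diffusions. The rate $e^{-c\sqrt N}$ and the geometric nodes behind it go back to Newman~\cite{Newman}. The Borsuk--Ulam theorem gives lower bounds in nonlinear approximation (DeVore et al.~\cite{DHM}). Andersson and Yehudayoff~\cite{AY} combine it with Hankel matrices to bound the memory of online convolution; see Unger and Gugercin~\cite{UG} for Hankel singular values in linear model reduction. Our adaptive closure uses the partitions of Birman and Solomyak~\cite{BS}, the binary merging of Bentley and Saxe~\cite{BeS}, and the simulation of recursions by differential equations of Branicky~\cite{Br}.

The rest of the paper is arranged as follows. Section~\ref{sec_problem} defines the model and closures, and Section~\ref{sec_basic} collects basic estimates. Section~\ref{sec_linger} treats lingering systems, and Section~\ref{sec_general} treats general loading. Section~\ref{sec_discussion} explains why the two answers differ, and Section~\ref{sec_conclusion} concludes. Lemmas not proved in the text are proved in the appendices.

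\section{Problem description}\label{sec_problem}
Customers arrive at rate $\lambda_t$ to a node with $n_t$ servers, each working at rate $\mu_t$. A waiting customer abandons at rate $\beta_t$. It then leaves with probability $p_t$ and otherwise joins a retrial queue, from which each customer returns at rate $\nu_t$. Let $X(t)=(x_1(t),x_2(t))$ count the customers in the service node and in the retrial queue. This Markov chain has jumps $l_i$ at rates $f_i$, where
\begin{align*}
&f_1=\lambda_t,\quad f_2=\nu_tx_2,\quad f_3=\mu_t(x_1\wedge n_t),\quad f_4=\beta_t(1-p_t)(x_1-n_t)^+,\quad f_5=\beta_tp_t(x_1-n_t)^+,\\
&l_1=e_1,\quad l_2=e_1-e_2,\quad l_3=-e_1,\quad l_4=e_2-e_1,\quad l_5=-e_1 .
\end{align*}
Throughout, $x_1(0)$ is Poisson with mean $n$, and $x_2(0)=0$.

Fix $T>0$ and $K\ge6$. An \emph{input} is a measurable function $\theta_t=(\lambda_t,\mu_t,\nu_t,\beta_tp_t,\beta_t(1-p_t),n_t)$ on $[0,T]$ with values in the compact convex set $\Theta_n$ defined by
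\[
\lambda_t\in[n/(2K),2Kn],\quad \mu_t,\nu_t\in[1/K,K],\quad \beta_t\in[0,K],\quad p_t\in[0,1],\quad n_t\in[0,Kn].
\]
We consider the following classes of inputs.
\begin{itemize}
\item The \emph{general} class $\cG_n$: $n_t$ is integer valued with total variation at most $n^K$.
\item The \emph{lingering} class $\cL_n$: $n_t=n$ and $|\lambda_t-n\mu_t|\le K\sqrt n$.
\item The class $\cL_n^0\subset\cL_n$ without retrials: $p_t=1$.
\end{itemize}
A \emph{closure} with $N\ge1$ equations is a system
\begin{equation}\label{eqn_closure}
\frac{d}{dt}z(t)=\Phi\big(t,z(t),\theta_t\big),\qquad z(0)=z_0\in\mathbf R^N,
\end{equation}
together with an estimate $H(t,z(t))$. The function $\Phi$ is bounded, measurable in $t$, and Lipschitz in $(z,\theta)$ uniformly in $t$. The function $H$ is arbitrary. The data $z_0,\Phi,H$ and the Lipschitz constant may depend on $n$ and on the desired accuracy, but not on the input. Only the values of $\Phi$ along trajectories matter, so locally Lipschitz equations whose trajectories stay in a compact part of their domain are included. The fluid model is a closure with $N=2$, and the adjusted model of \cite{KG} is one with $N=5$.

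A closure is \emph{$\varepsilon$-accurate} on a class $\mathcal C$ if
\[
\big|H(t,z(t))-E[x_1(t)]\big|\le\varepsilon\sqrt n\qquad\text{for all }t\le T\text{ and all inputs in }\mathcal C .
\]
It is \emph{fully} $\varepsilon$-accurate if further functions of $(t,z(t))$ give $E[x_2(t)]$ to within $\varepsilon\sqrt n$ and the covariance matrix of $X(t)$ to within $\varepsilon n$. Our objective is to find $N(\mathcal C,\varepsilon)$, the least number of equations in an $\varepsilon$-accurate closure.

The positive constants $c,C$ depend only on $K$, $T$ and quantities declared fixed. We assume that $n$ exceeds such a constant. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$.

\section{Summary of basic estimates}\label{sec_basic}
Part of our analysis applies to networks, so we use more general notation here. Consider a chain on $\mathbf Z_+^d$ with a fixed list of jumps $l_i\in\{-1,0,1\}^d$, generator $\cA_tu(x)=\sum_if_i(t,x)(u(x+l_i)-u(x))$, and drift $F=\sum_il_if_i$. We call it \emph{regular} along an absolutely continuous path $\bar x(t)$ if the following hold with fixed constants.
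\begin{enumerate}
\item Each $f_i(t,\cdot)\ge0$ is a $C$-Lipschitz function of one coordinate, and $f_i(t,\bar x(t))\le Cn$.
\item Each unit vector $e_j$ occurs among the $l_i$ with a state-independent rate of at least $cn$.
\item $cn\le\bar x_j(t)\le Cn$ and $|\bar x'(t)-F(t,\bar x(t))|\le C\sqrt n$. The initial coordinates are independent Poisson variables with means $\bar x_j(0)$.
\end{enumerate}
The retrial queue has no external arrivals, so our model is not regular. We repair this by adding fictitious customers. Let $\kappa=1/(4K^2)$. The \emph{padded chain} has arrivals at rate $\lambda_t-\kappa n\nu_t$ to the service node and at rate $\kappa n\nu_t$ to the retrial queue. Its other rates are unchanged, and its retrial queue starts with an independent Poisson$(\kappa n)$ population.

\begin{lemma}\label{lem_pad}
At time $t$ the padded chain has the law of $X(t)+Ze_2$, where $Z$ is Poisson$(\kappa n)$ and independent of $X(t)$. It is regular along its fluid model $\bar x'=F(t,\bar x)$, $\bar x(0)=(n,\kappa n)$. For inputs in $\cL_n$ it is also regular along the constant path $(n,\kappa n)$.
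\end{lemma}

\begin{lemma}\label{lem_basic}
(a) A regular chain satisfies $E|X(t)-\bar x(t)|^2\le Cn$, $E|X(t)|^4\le Cn^4$, and
\[
Pr\Big[\sup_{t\le T}|X(t)-\bar x(t)|>C\sqrt{nL}\Big]\le Ce^{-L}\qquad(1\le L\le\sqrt n).
\]
(b) Take two regular chains with the same jumps and initial law, and a time grid of step $\delta$. Suppose that at every state the integrals of their rates over the $k$th step differ by at most $\omega_k$. Then at grid points their moments of order $j\le2$ differ by at most $Cn^j(n^2\delta+\sum_k\omega_k)$ plus a negligible amount.
\end{lemma}

We also use an energy identity. Suppose that the rates are bounded and the state space is $\mathbf Z^d$ or a discrete torus. For bounded $\eta$ and square summable $v$, the formula $2ab=a^2+b^2-(a-b)^2$ gives
\begin{equation}\label{eqn_energy}
2\sum_x\eta^2v\,\cA^*v=-\sum_{i,x}f_i(x)\,\eta(x+l_i)^2\big(v(x+l_i)-v(x)\big)^2+\sum_xv^2\big(\cA\eta^2+\eta^2\cA^*1\big).
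\end{equation}
Lipschitz rates have $|\cA^*1|\le C$. Take $\eta=1$, and let $\Pi$ be any orthogonal projection. By the second regularity condition, a solution of $v'=\Pi\cA_t^*v$ in the range of $\Pi$ satisfies
\begin{equation}\label{eqn_stable}
\|v_t\|_2^2+n\int_s^t\sum_j\|\Delta_jv_{t'}\|_2^2\,dt'\le C\|v_s\|_2^2,\qquad \Delta_jv(x)=v(x+e_j)-v(x).
\end{equation}

\section{Closures for lingering systems}\label{sec_linger}
In Section~\ref{subsec_linear}, we construct a linear closure. In Section~\ref{subsec_lower}, we bound the accuracy of all closures, linear or not.

\subsection{Linear closure}\label{subsec_linear}
Consider a chain that is regular along a constant path $\bar x$. Suppose that each rate, as a function of its coordinate $x_j$, is affine on both sides of $\bar x_j$. Let $d_1$ be the number of coordinates in which a corner may occur. This covers the padded chain. It also covers Jackson networks with abandonment whose stations are critically loaded to within $O(\sqrt n)$ and have external arrival rates of order $n$.

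Let $3\le L\le\log^2n$ be an integer, and let $R=C\sqrt{nL}$ be the radius in Lemma~\ref{lem_basic}. Let $Q$ be the lattice box of radius $R$ about $\bar x$. We divide its $j$th side into intervals, called cells, using a small constant $\vartheta$.
\begin{itemize}
\item If the coordinate has a corner, each cell $J$ is a single point, or else satisfies $w\ge40L$ and $|J|\le\vartheta w$, where $w=\mathrm{dist}(J,\bar x_j)$. We need $O(L)$ single points and $O(\log n)$ other cells.
\item Otherwise we put $w=R$ and use $O(1)$ cells with $|J|\le\vartheta w$.
\end{itemize}
Let $V$ be the tensor product, over the coordinates, of the spaces of functions that are polynomials of degree less than $L$ on every cell and vanish outside the cells. Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbf Z^d)$ onto $V$, and let $\pi_0$ be the initial law. Our closure is
\begin{equation}\label{eqn_linear}
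\frac d{dt}q_t=\Pi\cA_t^*q_t,\qquad q_0=\Pi\pi_0 .
\end{equation}
For the queue, its matrix is a linear combination of fixed matrices, with the current rate parameters as coefficients.

\begin{proposition}[Linear closure]\label{prop_linear}
System (\ref{eqn_linear}) has at most $CL^d(\log n)^{d_1}$ equations. For every monomial $u$ of degree at most two and $t\le T$,
\[
\big|\ip{u}{q_t}-E[u(X(t))]\big|\le n^Ce^{-L/2}.
\]
\end{proposition}
\begin{proof}
Outside the box of radius $3R$, replace each rate by its value at the nearest point of that box. This does not change (\ref{eqn_linear}). The new chain on $\mathbf Z^d$ has rates at most $Cn$ and drift at most $C\sqrt{nL}$. Its law $\pi_t$ is within $Ce^{-L}$ of the original law in total variation. We show that $\pi_t$ is close to $V$.

Fix a coordinate $j$ and a cell $J$ that is not a single point. Put $b=w/(4L)$, so that $10\le b\le C\sqrt{n/L}$. Let $v_k=\Delta_j^k\pi$, and for $0\le k<L$ define
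\[
J_k=\{x:\mathrm{dist}(x_j,J)\le(L-k)b\},\qquad G_k=\int_0^T\sum_{x\in J_k}\sum_{m=1}^d|\Delta_mv_k(t,x)|^2\,dt .
\]
Within distance $L+1$ of $J_0$, each $f_i$ is affine in $x_j$, with a bounded slope $s_i(t)$. On $J_0$ the discrete Leibniz rule therefore gives
\[
\partial_tv_k=\cA^{(k)*}v_k+k\sum_is_i\big(v_{k-1}(\cdot-l_i)-v_{k-1}\big),
\]
where $\cA^{(k)}$ has rates $f_i(t,\cdot+ke_j)$.

For $1\le k<L$, take a cutoff $0\le\eta(x_j)\le1$ that equals one within distance $1$ of $J_k$ and vanishes beyond distance $b-3$, with $|\eta'|\le C/b$ and $|\eta''|\le C/b^2$. Then
\[
|\cA^{(k)}\eta^2|\le C\big(\sqrt{nL}/b+n/b^2\big)\le Cn/b^2,\qquad k\le Cn/b^2 .
\]
Multiply the equation by $\eta^2v_k$, sum over $x$, use (\ref{eqn_energy}), and integrate in time. Both $v_k$ and $v_{k-1}(\cdot-l_i)-v_{k-1}$ are sums of first differences of $v_{k-1}$. Hence
\[
nG_k\le C\|v_k(0)\|_2^2+Cnb^{-2}G_{k-1}.
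\]
By Parseval's identity and the Poisson initial law, $\|v_k(0)\|_2^2\le\max_ss^{2k}e^{-\bar x_js^2}\le(Ck/n)^k\le(C/b^2)^k$. Also $G_0\le C$ by (\ref{eqn_stable}). Induction gives $G_{L-1}\le Cn(C/b^2)^L$.

In Newton's interpolation formula of degree $L-1$ on $J$, the remainder is the convolution of $v_L$ with a kernel of $\ell^1$ norm $\binom{|J|-1}{L}\le(4e\vartheta b)^L$. So on the strip $\{x_j\in J\}$, the squared distance from $\pi_t$ to the polynomials in $x_j$ of degree less than $L$ has time integral at most $Cn(C\vartheta)^{2L}$. Choose $\vartheta$ with $C\vartheta\le1/e$. Summing over cells and coordinates, and adding the mass outside $Q$, we get
\[
\int_0^T\|\pi_t-\Pi\pi_t\|_2\,dt\le Cne^{-L}.
\]
The difference $\Pi\pi_t-q_t$ starts at zero and solves the equation in (\ref{eqn_linear}) with the source $\Pi\cA_t^*(\pi_t-\Pi\pi_t)$. Since $\|\cA_t^*\|\le Cn$, estimate (\ref{eqn_stable}) bounds its norm by $Cn^2e^{-L}$. Finally, $u1_Q$ belongs to $V$ and has norm at most $n^C$. The event $X(t)\notin Q$ contributes at most $Cn^2e^{-L/2}$, by Lemma~\ref{lem_basic} and the Cauchy--Schwarz inequality.
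\end{proof}

To remove the dependence on $n$, we replace a large system by a smaller one.

\begin{lemma}\label{lem_size}
Take an input in $\cL_n$ and an integer $C\le m\le n$. Let $X^m$ be the system of size $m$ with $m$ servers, arrival rate $m\mu_t+\sqrt{m/n}\,(\lambda_t-n\mu_t)$, and the same $\mu_t,\nu_t,\beta_t,p_t$. The means and covariances of $(X(t)-ne_1)/\sqrt n$ and $(X^m(t)-me_1)/\sqrt m$ differ by at most $Cm^{-1/4}$.
\end{lemma}

\subsection{Inaccuracy of small closures}\label{subsec_lower}
The corner gives the queue a memory with a square-root singularity. The next lemma shows that this memory has many significant directions.

\begin{lemma}\label{lem_form}
For every $N\ge1$ there is a linear map $\alpha\mapsto g_\alpha$ from $\mathbf R^{N+1}$ to $C^1[0,1]$ with $g_\alpha(0)=g_\alpha(1)=\int_0^1g_\alpha=0$ such that, for $|\alpha|=1$,
\[
\|g_\alpha'\|_\infty\le1,\qquad \mathcal E(g_\alpha):=-\int_0^1\!\!\int_0^1g_\alpha(a)g_\alpha(b)\sqrt{a+b}\,da\,db\ge e^{-C\sqrt N}.
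\]
\end{lemma}

\begin{proposition}[Lower bound for lingering systems]\label{prop_lower}
Fix constant parameters $\mu,\nu,\beta,p$ with $\beta\ne\mu$, and let $n_t=n\ge e^{C\sqrt N}$. For every closure with $N$ equations, there are an arrival rate with $|\lambda_t-n\mu|\le\sqrt n$ and a time $t\le T$ at which the error in $E[x_1(t)]$ is at least $\sqrt n\,e^{-C\sqrt N}$.
\end{proposition}
\begin{proof}
\emph{Step 1: linear response.} Expectations refer to $\lambda_t=n\mu$. Let $m(t;\delta u)$ be the mean of $x_1(t)$ when $\lambda_t=n\mu+\delta\sqrt n\,u(t)$, where $|u|\le1$ and $|\delta|\le1$. Let $Z_\delta$ be the likelihood ratio of the perturbed arrival process. Let $W$ be the integral of $u/(\mu\sqrt n)$ against the compensated arrival process. Then $E(Z_\delta-1-\delta W)^2=e^v-1-v$ with $v=\delta^2\int u^2/\mu$. Since $E(x_1(t)-n)^2\le Cn$, we have $m(t;\delta u)-m(t;0)=\delta E[x_1(t)W]+O(\delta^2\sqrt n)$. The Mecke formula~\cite{LP} turns this into
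\begin{equation}\label{eqn_response}
m(t;\delta u)-m(t;0)=\delta\sqrt n\,\Gamma(t)+O(\delta^2\sqrt n),\qquad \Gamma(t)=\int_0^tu(s)k(s,t)\,ds,
\end{equation}
where $k(s,t)$ is the increase of $E[x_1(t)]$ caused by one extra arrival at time $s$.

Couple the systems with and without this arrival, letting each type of transition occur jointly at the smaller of its two rates. The systems then differ by at most one customer. Given the path $X$, the location of that customer is a Markov chain on $\{1,2\}$ with killing, whose generator is
\[
A_t=\begin{pmatrix}-V_t&\beta(1-p)I_t\\ \nu&-\nu\end{pmatrix},\qquad I_t=1_{\{x_1(t)\ge n\}},\quad V_t=\mu+(\beta-\mu)I_t .
\]
If $P(s,t)$ is its transition matrix, then $k(s,t)=E[P(s,t)_{11}]$.

\emph{Step 2: crossings of the corner.} Let $n^{-1/2}\le\tau\le\min(1,T/2)$ and $0\le s\le t\le2\tau$. Let $y(t)$ be $x_1(0)-n$ plus an independent random walk that jumps by $+1$ and by $-1$ at rate $n\mu$ each. Couple it with $x_1(t)-n$ in the same way. Unmatched transitions have intensity at most $C|X-ne_1|$, so
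\[
E|x_1(t)-n-y(t)|^2\le C(n\tau^2+\sqrt n\,\tau)\le Cn\tau^2 .
\]
This difference therefore exceeds $\sqrt n\,\tau^{2/3}$ with probability $O(\tau^{2/3})$. Each value of $y(t)$ has probability $O(n^{-1/2})$. Hence $I_t=1_{\{y(t)\ge0\}}$ except with probability $O(\tau^{2/3})$.

Put $\xi=(y(t)-y(s))/\sqrt n$. The Berry--Esseen theorem for $y(s)$ gives $Pr[y(s)\ge0]=\frac12+O(\tau)$. It also shows that, given $\xi$, the sign of $y$ changes between times $s$ and $t$ with probability $|\xi|/\sqrt{2\pi}+O(\xi^2+\tau)$. The $L^1$ form of that theorem gives $E|\xi|=2\sqrt{\mu(t-s)/\pi}+O(n^{-1/2})$. Thus
\[
E[I_t]=\tfrac12+O(\tau^{2/3}),\qquad Pr[I_s\ne I_t]=\sqrt{2\mu(t-s)}/\pi+O(\tau^{2/3}).
\]
Now $(A_sA_t)_{11}=\frac12(V_s^2+V_t^2)-\frac12(\beta-\mu)^21_{\{I_s\ne I_t\}}+\nu\beta(1-p)I_s$, and $P(s,t)$ is within $O(\tau)$ of the identity. So, for constants $c_0$ and $c_1>0$,
\begin{equation}\label{eqn_kernel}
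E\big[(A_sP(s,t)A_t)_{11}\big]=c_0-c_1\sqrt{t-s}+O(\tau^{2/3}).
\end{equation}

\emph{Step 3: many inputs have a visible response.} For $|\alpha|=1$, let $U(s)=\tau g_\alpha(1-s/\tau)$ on $[0,\tau]$. Put $u_\alpha=U'$ there and $u_\alpha=0$ afterwards. Recall that $\partial_sP=-A_sP$ and $\partial_tP=PA_t$. Integration by parts gives, for almost every $t>\tau$,
\[
\Gamma'(t)=\int_0^\tau U(s)\,E\big[(A_sP(s,t)A_t)_{11}\big]\,ds .
\]
Insert (\ref{eqn_kernel}). The constant $c_0$ drops out because $\int g_\alpha=0$, and we obtain
\[
\int_0^1g_\alpha(b)\,\Gamma'(\tau+\tau b)\,db=\tau^{5/2}\big(c_1\mathcal E(g_\alpha)+O(\tau^{1/6})\big).
\]
After integration by parts, the left side is at most $\tau^{-1}\max_{[\tau,2\tau]}|\Gamma|$. Take $\tau=e^{-C_1\sqrt N}$ with $C_1$ large; the assumption on $n$ permits this. By Lemma~\ref{lem_form}, $\max_{[\tau,2\tau]}|\Gamma|\ge\sigma:=e^{-C_2\sqrt N}$ for every unit vector $\alpha$.

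\emph{Step 4: the closure confuses two of them.} Let $\delta=c\sigma$ with $c$ small. The state $z(\tau)\in\mathbf R^N$ produced by the perturbation $\delta u_\alpha$ is continuous in $\alpha$. By the Borsuk--Ulam theorem, it is the same for some pair $\pm\alpha$ on the unit sphere of $\mathbf R^{N+1}$. The two inputs agree after time $\tau$, so the two estimates also agree. By (\ref{eqn_response}), the two true means differ at some time in $[\tau,2\tau]$ by at least $\sqrt n(2\delta\sigma-C\delta^2)\ge c\sigma^2\sqrt n$. One of the two errors is at least half of this.
\end{proof}

\begin{theorem}[Lingering systems]\label{theo_linger}
Fix $\gamma>0$. For large $n$ and $n^{-\gamma}\le\varepsilon\le1/2$,
\begin{align*}
c\log^2(1/\varepsilon)&\le N(\cL_n^0,\varepsilon)\le C\log^2(1/\varepsilon),\\
c\log^2(1/\varepsilon)&\le N(\cL_n,\varepsilon)\le C\log^3(1/\varepsilon).
\end{align*}
The upper bounds are attained by fully $\varepsilon$-accurate closures of the form (\ref{eqn_linear}).
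\end{theorem}
\begin{proof}
Suppose $N<c\log^2(1/\varepsilon)$ with $c$ small. Then $e^{C\sqrt N}<\min(n,1/\varepsilon)$, and Proposition~\ref{prop_lower} with $\mu=\nu=p=1$ and $\beta=2$ excludes $\varepsilon$-accuracy.

For the upper bounds, let $m=\min(n,\lceil C\varepsilon^{-4}\rceil)$. By Lemma~\ref{lem_size}, it suffices to treat the system of size $m$ with accuracy $\varepsilon/2$. Since $1/\varepsilon$ is at most a fixed power of $m$, Proposition~\ref{prop_linear} does this with $L=\lceil C\log m\rceil$. Without retrials $d=d_1=1$. With retrials we use the padded chain, for which $d=2$ and $d_1=1$, and subtract $\kappa n$'s counterpart $\kappa m$ from the mean and variance of its second coordinate.
\end{proof}

\begin{remark}
The error of the fluid model is $O(\sqrt n)$. By Proposition~\ref{prop_lower}, when $\beta\ne\mu$ no closure with a fixed number of equations has a better worst-case order. This applies to the Gaussian closure of \cite{KG} and to its refinements of any fixed order. In the worst case they can gain only a constant factor, although the experiments in \cite{KG} suggest that this factor can be large.
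\end{remark}

\section{Closures under general loading}\label{sec_general}
In this section we work with the padded chain. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log n)^Cb$.

\subsection{Reduction to a torus}\label{subsec_torus}
Let the chain be regular along $\bar x(t)$. Put $R=\sqrt n\log n$, and let $M$ be the power of two in $[8R,16R)$. Fix a smooth $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Represent each point of the torus $(\mathbf Z/M\mathbf Z)^2$ by its lift nearest to $\bar x(t)$. Replace a rate $f_i$ that depends on $x_j$ by
\[
f_i(t,\bar x(t))+\sqrt n\,b_i(t,x),\qquad b_i(t,x)=\chi\Big(\frac{x_j-\bar x_j(t)}R\Big)\frac{f_i(t,x)-f_i(t,\bar x(t))}{\sqrt n}.
\]
The new rates are nonnegative and $C$-Lipschitz. By Lemma~\ref{lem_basic}, the torus chain agrees with the padded chain modulo $M$, except with negligible probability. Up to negligible errors, the first two moments of $(X(t)-\bar x(t))/\sqrt n$ are the expectations of the corresponding monomials multiplied by the cutoffs $\chi$ in their variables. We call these products \emph{moment functions}.

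Norms, inner products and densities now refer to the uniform probability on the torus. Put $\nabla_lv=\sqrt n(v(\cdot+l)-v)$, and let $\nabla^\alpha=\nabla_{e_1}^{\alpha_1}\nabla_{e_2}^{\alpha_2}$. Define $\|v\|_{m,1}=\sum_{|\alpha|\le m}\|\nabla^\alpha v\|_1$, and define $\|v\|_{m,\infty}$ likewise. For fixed $m$, moment functions have $\|u\|_{m,\infty}\lesssim1$, and the initial density has $\|\pi_0\|_2+\|\pi_0\|_{m,1}\lesssim1$.

The generator on the torus is $\cA_t=\cA_t^0+B_t$, where $B_t=\sum_ib_i\nabla_{l_i}$ and $\cA^0_t$ generates a random walk. Let $S(t,s)$ be the forward propagator of that walk. It is convolution with a probability, and in each of the $L^1$, $L^2$ and $L^\infty$ norms
\begin{equation}\label{eqn_smooth}
\|\nabla^\alpha S(t,s)v\|\le C_\alpha(t-s+1/n)^{-|\alpha|/2}\|v\| .
\end{equation}
The same holds for its adjoint. Indeed, each coordinate of the walk contains an independent Poisson variable of mean at least $cn(t-s)$. We split it into $|\alpha|$ equal parts and use that the first difference of the Poisson$(a)$ law has $\ell^1$ norm at most $2\min(1,a^{-1/2})$.

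\subsection{Adaptive closure}\label{subsec_adaptive}
Let $\bar x$ be the fluid model. Let $\cH$ be the space of real functions on the torus that contain only the frequencies $e^{2\pi ikx_2/M}$ with $|k|\le\log^3n$ in the second coordinate. Let $\Pi$ be the orthogonal projection onto $\cH$. It commutes with translations, and its norm on $L^1$ and $L^\infty$ is $\tilde O(1)$. Let $U(t,s)$ be the propagator of $v'=\Pi\cA_t^*v$ on $\cH$.

By Lemma~\ref{lem_pad}, a Fourier coefficient of the padded chain with second frequency $k$ is at most $\exp\{-\kappa n(1-\cos(2\pi k/M))\}$ in modulus. So the torus density $\pi_t$ is at a negligible distance from $\cH$. By (\ref{eqn_stable}), $\|\pi_t-U(t,0)\Pi\pi_0\|_2$ is negligible too. It remains to follow $U(t,0)\Pi\pi_0$ with few variables, and for this we need three lemmas.

\begin{lemma}\label{lem_reg}
For $u,v\in\cH$ and $s\le t\le T$,
\[
\|\Pi B_t^*v\|_{1,1}\lesssim\|v\|_{2,1},\qquad\int_s^T\|U(t',s)v\|_{2,1}\,dt'\lesssim\|v\|_2,\qquad\|U(t,s)^*u\|_{4,1}\lesssim\|u\|_{4,\infty}.
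\]
\end{lemma}

\begin{lemma}\label{lem_compress}
For $r\ge2$ there are $N_r\lesssim r$ and continuous maps $\mathrm{Enc}:\cH\to\mathbf R^{N_r}$ and $\mathrm{Dec}:\mathbf R^{N_r}\to\cH$ such that $\hat g=\mathrm{Dec}(\mathrm{Enc}\,g)$ satisfies, for all $g,u\in\cH$,
\[
\|\hat g\|_{1,1}\le\|g\|_{1,1},\qquad\|\hat g-g\|_2\lesssim r^{-1}\|g\|_{1,1},\qquad\ip{\hat g-g}{u}\lesssim r^{-5}\|g\|_{1,1}\|u\|_{4,1}.
\]
\end{lemma}

\begin{lemma}\label{lem_ode}
Divide $[0,T]$ by the points $t_k=k\delta$, and let $\bar\theta_k$ be the average of the input over $[t_{k-1},t_k]$. Let $y_k=G_k(y_{k-1},\bar\theta_k)\in\mathbf R^N$, with $y_0$ fixed and outputs $H_k(y_k)$, where $G_k$ and $H_k$ are continuous. Then a closure with $2N+18$ equations reproduces these outputs with any prescribed uniform accuracy and a delay of at most $2\delta$.
\end{lemma}

\begin{proposition}[Adaptive closure]\label{prop_adaptive}
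For $n^{-2}\le\varepsilon\le1/2$, there is a closure with $\tilde O(\varepsilon^{-1/5})$ equations that is fully $\varepsilon$-accurate on $\cG_n$.
\end{proposition}
\begin{proof}
Take $\delta=T2^{-m}$ of order $n^{-K-6}$, so that $m\lesssim1$. Replace the input on each step by its average $\bar\theta_k$. Lemma~\ref{lem_basic}(b) applies, with $\omega_k$ at most $C\delta$ times the oscillation of $n_t$ on the step. Hence the means and covariances at grid points change by $O(n^{-4})$. A delay of $2\delta$ changes them by $O(n^2\delta)$. By Lemma~\ref{lem_ode}, it suffices to give a continuous recursion for the averaged input.

Let $I_k=(k-2^v,k]$, where $2^v$ is the largest power of two dividing $k$. The binary expansion of $k$ partitions $(0,k]$ into at most $m+1$ intervals $I_j$; let $D(k)$ be the set of their indices. Starting from $q_0=\Pi\pi_0$, define
\begin{align*}
d_k&=\big(U(t_k,t_{k-1})-S(t_k,t_{k-1})\big)q_{k-1},\\
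g_k&=d_k+\sum_{j\in D(k-1)\setminus D(k)}S(t_k,t_j)\hat g_j,\\
q_k&=S(t_k,0)q_0+\sum_{j\in D(k)}S(t_k,t_j)\hat g_j .
\end{align*}
After step $k$ we store $\bar x(t_k)$ and the codes $\mathrm{Enc}\,g_j$ for $j\in D(k)$. For $j\in D(k)\cup\{0\}$ we also store the six integrals $\int_{t_j}^{t_k}f_i(t,\bar x(t))\,dt$, which determine $S(t_k,t_j)$. These $\tilde O(r)$ numbers determine $q_k$, and they are updated continuously.

Put $E_k=\hat g_k-g_k$. The definitions give $q_k=U(t_k,t_{k-1})q_{k-1}+E_k$, so
\begin{equation}\label{eqn_errors}
q_k=U(t_k,0)q_0+\sum_{j\le k}U(t_k,t_j)E_j .
\end{equation}
Let $\Sigma=\sum_k\|d_k\|_{1,1}$. Neither $S$ nor compression increases the norm $\|\cdot\|_{1,1}$. By induction, $\|g_k\|_{1,1}\le\sum_{j\in I_k}\|d_j\|_{1,1}$, and so $\sum_k\|g_k\|_{1,1}\le(m+1)\Sigma$. On the other hand, Duhamel's formula gives
\[
d_k=\int_{t_{k-1}}^{t_k}S(t_k,t)\,\Pi B_t^*\,U(t,t_{k-1})q_{k-1}\,dt .
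\]
Insert (\ref{eqn_errors}), sum over $k$, and use the first two estimates of Lemma~\ref{lem_reg}. With Lemma~\ref{lem_compress}, this gives
\[
\Sigma\lesssim\|q_0\|_2+\sum_k\|E_k\|_2\lesssim1+\Sigma/r .
\]
Thus $\Sigma\lesssim1$ once $r$ exceeds a fixed power of $\log n$. For a moment function $u$, the last estimates of the two lemmas now give
\[
\ip{q_k-U(t_k,0)q_0}{u}=\sum_{j\le k}\ip{E_j}{U(t_k,t_j)^*\Pi u}\lesssim r^{-5}.
\]
It remains to take $r=\varepsilon^{-1/5}(\log n)^C$.
\end{proof}

\subsection{Inaccuracy under repeated crossings}\label{subsec_cross}
For the matching lower bound, we write a fine pattern into the distribution, read it back a moment later, and repeat this many times. Fix constant $\mu,\nu,\beta,p$ with $\beta\ne\mu$, let $\lambda=n\mu$, and put $y=(x_1-n)/\sqrt n$.

Given probability densities $\rho_t$ on $[0,1]$, define the \emph{relaxed chain} by averaging the rates over the staffing levels $n+\sqrt n\,a$, where $a$ has density $\rho_t$. It is regular along the constant path $(n,\kappa n)$, and we center the torus there. Fix a smooth density $\rho$ on the line that is supported in $[0,1]$ and positive on $(0,1)$. Let $\cA$, $P_\sigma=e^{\sigma\cA}$ and $\pi_t$ be the generator, semigroup and density of the torus chain for $\rho_t=\rho$.

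\begin{lemma}\label{lem_background}
For fixed $m$ and $0<\sigma\le1$,
\[
\|P_\sigma u\|_{m,\infty}\lesssim\|u\|_{m,\infty},\qquad\|P_\sigma u\|_{m+1,\infty}\lesssim\sigma^{-1/2}\|u\|_{m,\infty},\qquad\|\cA u\|_{m,\infty}\lesssim\|u\|_{m+2,\infty}.
\]
The adjoints satisfy the same estimates in the norms $\|\cdot\|_{m,1}$.
\end{lemma}

Suppose $\rho_t=\rho+\phi_t''$, with $\phi_t$ compactly supported in $(0,1)$. Since $\int(y-a)^+\phi_t''(a)\,da=\phi_t(y)$, the generator becomes
\[
\cA+\phi_t(y)D,\qquad D=(\beta p-\mu)\nabla_{-e_1}+\beta(1-p)\nabla_{e_2-e_1}.
\]
On functions of $y$ alone we have $D=(\mu-\beta)\partial$, where $\partial\psi(y)=\sqrt n\,(\psi(y)-\psi(y-n^{-1/2}))$.

Let $\Lambda=\lceil(\log n)^{C_0}\rceil$, where $C_0$ is a large constant. Let $N\le n^{2/5}$ be a positive multiple of $\Lambda^6$, and put $h=1/(4N)$ and $\tau=h^2/\Lambda$. A \emph{pattern} is a vector $\xi\in[-1,1]^{2N}$ with at least $N$ entries equal to $\pm1$. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)$, and set
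\[
\Psi_\xi(y)=h^6\sum_{i=0}^{2N-1}\xi_i\,\zeta\Big(\frac{y-1/4}h-i\Big),\qquad\varphi_\xi=\partial^4\Psi_\xi,\qquad\psi_\xi=h^{-1}\partial^3\Psi_\xi .
\]
The $m$th derivatives of $\varphi_\xi$ and $\psi_\xi$ are $O(h^{2-m})$. We scale $\zeta$ by a small constant so that $\rho\pm\varphi_\xi''$ and $\rho+\psi_\xi''$ are densities on $[0,1]$.

Divide $[0,T_1]$, where $T_1=1/\Lambda$, into $(\Lambda h)^{-2}$ windows of length $\Lambda h^2$. Give each window a pattern $\xi$. We define two histories $\phi^+$ and $\phi^-$. In each window, $\phi^\pm_t=\pm\varphi_\xi$ for the first $\tau$ units of time (\emph{writing}), then $\phi^\pm_t=\psi_\xi$ for $\tau$ units (\emph{reading}), and then $\phi^\pm_t=0$.

\begin{lemma}\label{lem_separate}
If $C_0$ is large enough, then for every choice of patterns the values of $E[x_1(T_1)]$ in the two relaxed chains differ by at least $c\sqrt n\,h^5\Lambda^{-4}$.
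\end{lemma}
\begin{proof}
The powers of $\log n$ hidden in this proof do not depend on $C_0$. Let $u$ be the moment function of $y$, and put $u_t=P_{T_1-t}u$. Define
\[
\cK(s,t;\varphi,\psi)=\ip{\pi_s}{\varphi\,DP_{t-s}(\psi Du_t)} .
\]
Apply Duhamel's formula three times. Under a history $\phi$, the expectation of $u$ at time $T_1$ is
\begin{equation}\label{eqn_dyson}
\ip{\pi_{T_1}}{u}+\int_0^{T_1}\ip{\pi_t}{\phi_tDu_t}\,dt+\iint_{0<s<t<T_1}\cK(s,t;\phi_s,\phi_t)\,ds\,dt+\tilde O(h^6).
\end{equation}
The remainder is an integral against the perturbed probability law. It contains three factors $\|\phi\|_\infty=O(h^2)$ and two operators $DP_\sigma$, whose $L^\infty$ norm $\tilde O(\sigma^{-1/2})$ is integrable.

Subtract (\ref{eqn_dyson}) for $\phi^-$ from (\ref{eqn_dyson}) for $\phi^+$. Apart from the remainders, only terms with exactly one writing factor survive, and they are doubled. There are three kinds.

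\emph{Linear terms.} Four summations by parts and Lemma~\ref{lem_background} give $\ip{\pi_t}{\varphi_\xi Du_t}\lesssim h^6$.

\emph{Writing and reading in different windows.} Each of $\varphi_\xi$ and $\psi_\xi$ is $\partial^3$ of a function of size $O(h^5)$. Also $\|\phi_tDu_t\|_{1,\infty}\lesssim h$. Three summations by parts and Lemma~\ref{lem_background} give
\[
\cK\lesssim h^5\|P_{t-s}(\phi_tDu_t)\|_{4,\infty}\lesssim h^6(t-s)^{-3/2}.
\]
For windows $j$ apart, $t-s\ge j\Lambda h^2/2$. Summing over $j$, we see that these terms contribute $\tilde O(\tau^2h^3\Lambda^{-3/2})$ per window.

\emph{Writing and reading in the same window.} Put $g=\psi_\xi Du_t$. Since $t-s\le2\tau$,
\[
\|D(P_{t-s}g-g)\|_\infty\lesssim\tau\|g\|_{3,\infty}\lesssim h/\Lambda .
\]
On the support of $\varphi_\xi$ we have $Du=\mu-\beta$, and hence $Du_t=\mu-\beta+\tilde O(1/\Lambda)$. Since $D\psi_\xi=(\mu-\beta)\varphi_\xi/h$, the product rule gives $Dg=(\mu-\beta)^2\varphi_\xi/h+\tilde O(h/\Lambda)$. Finally, $\|\pi_s-\pi_0\|_1\lesssim1/\Lambda$. Therefore
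\[
\cK(s,t;\varphi_\xi,\psi_\xi)=(\mu-\beta)^2h^{-1}\ip{\pi_0}{\varphi_\xi^2}+\tilde O(h^3/\Lambda).
\]
At least half of the entries of $\xi$ are $\pm1$, and $h\sqrt n\to\infty$. So $|\varphi_\xi|\ge ch^2$ at a fixed fraction of the integers $x_1\in[n,n+\sqrt n]$. Each of these integers has Poisson probability at least $c/\sqrt n$. Hence $\ip{\pi_0}{\varphi_\xi^2}\ge ch^4$, and $\cK\ge ch^3$ when $C_0$ is large.

Altogether, the difference is at least $c(\Lambda h)^{-2}\tau^2h^3-\tilde O(h^6)=ch^5\Lambda^{-4}-\tilde O(h^6)$. Since $h\le\Lambda^{-6}$, the lemma follows.
\end{proof}

The relaxed chain does not come from an admissible input, but admissible inputs can imitate it.

\begin{lemma}\label{lem_realize}
To each continuous density on $[0,1]$ one can assign an input segment of length $\tau$, continuously from the uniform norm to $L^1$, with the following property. If $\rho_t$ is constant in time on each interval $[k\tau,(k+1)\tau)$ of $[0,T_1]$, then the concatenated segments extend to an input in $\cG_n$ whose mean $E[x_1(T_1)]$ is within $O(n^{-2})$ of that of the relaxed chain. If $N\le n^{1/65}$, this can also be done with $n_t=n$ and error $O(n^{5/12})$.
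\end{lemma}

\begin{theorem}[General loading]\label{theo_general}
For large $n$ and $n^{-2}\le\varepsilon\le1/2$,
\[
\varepsilon^{-1/5}(\log n)^{-C}\le N(\cG_n,\varepsilon)\le\varepsilon^{-1/5}(\log n)^C .
\]
The upper bound is attained by a fully $\varepsilon$-accurate closure. The bounds remain true if $\mu,\nu,\beta,p$ are restricted to fixed constants with $\beta\ne\mu$. If $\varepsilon\ge n^{-1/13}$, they remain true when in addition $n_t=n$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop_adaptive}. Suppose that a closure has at most $\varepsilon^{-1/5}\Lambda^{-7}$ equations. By adding idle equations, we may assume that their number $N$ is a multiple of $\Lambda^6$ with $N\le\varepsilon^{-1/5}/\Lambda$.

We first construct an odd continuous map from the unit sphere of $\mathbf R^{N+1}$ to the patterns. The polynomial $p_\alpha$ with coefficient vector $\alpha$ is nonzero at $N$ or more of the points $0,\dots,2N-1$. By compactness there is $\eta>0$ such that, for every unit $\alpha$, at least $N$ of these values have modulus at least $\eta$. Let $\xi_i(\alpha)$ be $p_\alpha(i)/\eta$ truncated to $[-1,1]$.

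Now we choose the patterns one window at a time, realizing both histories by Lemma~\ref{lem_realize}. Suppose that the two histories give the same closure state at the start of a window. The state after writing $\varphi_{\xi(\alpha)}$ is a continuous function of $\alpha$ with values in $\mathbf R^N$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\alpha$. Give the window the pattern $\xi(\alpha)$. The two inputs coincide during the rest of the window, so the two closure states agree at its end.

Hence the closure makes the same estimate for both inputs at time $T_1$. By Lemmas~\ref{lem_separate} and~\ref{lem_realize}, the true means differ by at least $c\Lambda\varepsilon\sqrt n-o(\varepsilon\sqrt n)>2\varepsilon\sqrt n$. In the case $n_t=n$, we use here that $\varepsilon\ge n^{-1/13}$ gives $N\le n^{1/65}$ and $n^{5/12}=o(\varepsilon\sqrt n)$. So the closure is not $\varepsilon$-accurate.
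\end{proof}

\section{Discussion on the two regimes}\label{sec_discussion}
We now give some intuition for the difference between the two theorems. Lingering is the case in which the moments of the diffusion limit cannot be computed from the usual equations, yet it is the cheaper case for closures. In a lingering system the corner moves at bounded speed relative to the distribution, on the scale $\sqrt n$. Fine detail then exists only close to the corner, and a fixed geometric mesh captures it.

Under general loading the corner can sweep through the distribution and leave detail everywhere. A closure with $N$ equations must miss some pattern of wavelength $h\approx1/N$. This pattern perturbs the drift by $h^2$ and the density by $h^3$, and it survives for a time $h^2$. Reading it with a second drift perturbation moves the scaled mean by $h^2\cdot h^3\cdot h^2=h^7$. The horizon allows about $h^{-2}$ repetitions, which gives $h^5$. Proposition~\ref{prop_adaptive} shows that, up to logarithms, no family of inputs is harder than this one.

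\section{Conclusion}\label{sec_conclusion}
In this paper, we treated the design of closures as a worst-case approximation problem. For a Poisson initial state and a fixed horizon, we found the minimal number of equations up to constants for lingering queues without retrials. Under general loading we found it up to logarithms, with or without retrials.

Several questions remain. With retrials, the bounds for lingering systems differ by a factor $\log(1/\varepsilon)$. The linear closure is explicit, but we have not optimized its constants or tested it numerically. The adaptive closure settles only the number of equations: its right-hand side comes partly from a compactness argument, and we do not bound the cost of evaluating it. Finally, our lower bounds use rapidly varying inputs. It would be useful to know the answer for slowly varying inputs, and for networks under general loading.

\appendix
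\section{Proofs of Lemmas \ref{lem_pad}--\ref{lem_form}}
\begin{proof}[Proof of Lemma \ref{lem_pad}]
Take an infinite-server queue $Z(t)$ with arrival rate $\kappa n\nu_t$, service rate $\nu_t$, and a Poisson$(\kappa n)$ initial population. By Poisson marking (see Eick et al.~\cite{EMW}), its departures form a Poisson process of rate $\kappa n\nu_t$, and $Z(t)$ is Poisson$(\kappa n)$ and independent of the departures up to time $t$. Let the arrivals of $X$ consist of these departures and an independent stream of rate $\lambda_t-\kappa n\nu_t\ge n/(4K)$. Then $X+Ze_2$ is the padded chain, and $Z(t)$ is independent of $X(t)$.

The fluid model satisfies $\bar x_1'\ge n/(4K)-K\bar x_1$, $\bar x_2'\ge\nu_t(\kappa n-\bar x_2)$ and $(\bar x_1+\bar x_2)'\le2Kn$. This gives regularity. For inputs in $\cL_n$, the drift at $(n,\kappa n)$ is $(\lambda_t-n\mu_t,0)=O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_basic}]
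(a) The fourth moment bound follows from bounded jumps and the linear growth of the rates. Let $W$ be the martingale part of $X$. Gronwall's inequality gives
\[
\sup_{s\le t}|X(s)-\bar x(s)|\le C\Big(\sqrt n+|X(0)-\bar x(0)|+\sup_{s\le t}|W(s)|\Big).
\]
Doob's inequality now gives the second moment bound. Until $|X-\bar x|$ exceeds $n$, the martingale $W$ has bounded jumps and predictable variation at most $Cn$. Bernstein's inequality for the stopped martingale and for $X(0)$ gives the tail bound.

(b) Kill both chains when $|X|$ exceeds $Cn$; by (a) the effect is negligible. The generators then have norm at most $Cn$. So a one-step propagator is a contraction of $\ell^1$ of the form $I+\int\cA_t^*dt+O(n^2\delta^2)$. Summing the differences over the steps proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_size}]
Put $u_t=(\lambda_t-n\mu_t)/\sqrt n$. Both scaled processes have the Lipschitz drift
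\[
\big(u_t-\mu_t(y_1\wedge0)-\beta_ty_1^++\nu_ty_2,\ \ \beta_t(1-p_t)y_1^+-\nu_ty_2\big).
\]
In the system of size $m$, each rate differs from $m\mu_t$ (arrivals and services) or from zero (other transitions) by $O(\sqrt m)$ in mean. Construct the transitions by thinning Poisson measures. The scaled martingale part is then $m^{-1/2}Y(m\int_0^t\mu_s\,ds)\,e_1$ plus a term with second moment $O(m^{-1/2})$, where $Y$ is the difference of two independent unit Poisson processes.

By Koml\'os et al.~\cite{KMT}, a centered Poisson process on $[0,Cm]$ can be coupled with a Brownian motion with uniform error $O(\log m)$ in $L^2$. Apply this to $Y$ and to the initial state. By Gronwall's inequality, the scaled process is within $Cm^{-1/4}$ in $L^2$ of the diffusion with the above drift, noise $\sqrt{2\mu_t}\,dW\,e_1$, and initial state $(N(0,1),0)$. The same holds for size $n$, and the law of this diffusion does not depend on the size.
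\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_form}]
Let $m=N+2$ and $s_j=20\sqrt m\,e^{j/\sqrt m}$ for $0\le j<m$. The functions $e^{-s_ja}$ in $L^2(0,\infty)$ have the Gram matrix $G=(1/(s_i+s_j))$. Cauchy's determinant formula gives
\[
(G^{-1})_{ii}=2s_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt m}\le2s_i\exp\Big(4\sqrt m\int_0^\infty\log\coth\frac x2\,dx\Big)=2s_ie^{\pi^2\sqrt m}.
\]
Thus the smallest eigenvalue of $G$ is at least $\omega=(2ms_0)^{-1}e^{-(1+\pi^2)\sqrt m}$.

For a unit vector $\alpha\in\mathbf R^m$, put $v(a)=\sum_j\alpha_je^{-s_ja}$ and $g(a)=a(1-a)v(a)$. We have $\int_0^\infty v^2\ge\omega$ and $v^2\le me^{-2s_0a}$. Each of the intervals $[0,\omega/(4m)]$ and $[1/2,\infty)$ contributes at most $\omega/4$ to the integral. With $\tilde g(s)=\int_0^1g(a)e^{-sa}da$, it follows that
\[
\sum_j\alpha_j\tilde g(s_j)=\int_0^1a(1-a)v(a)^2da\ge\frac{\omega^2}{16m}.
\]
Hence $|\tilde g(s_j)|\ge e^{-C\sqrt N}$ for some $j$. Since $|\tilde g'|\le\sqrt m$, half of this bound holds on an interval of length $e^{-C\sqrt N}$ next to $s_j$.

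Restrict $\alpha$ to a subspace of dimension $N+1$ on which $\int_0^1g=0$. The formula $\sqrt x=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-sx})s^{-3/2}ds$ then gives
\[
\mathcal E(g)=\frac1{2\sqrt\pi}\int_0^\infty\tilde g(s)^2s^{-3/2}ds\ge e^{-C\sqrt N}.
\]
Finally $\|g'\|_\infty\le e^{C\sqrt N}$, and we divide $g$ by this bound.
\end{proof}

\section{Proofs of Lemmas \ref{lem_reg}--\ref{lem_background} and \ref{lem_realize}}
\begin{proof}[Proof of Lemma \ref{lem_reg}]
Each $b_i$ depends on one coordinate, say $x_j$, and has at most one corner. Hence $\|b_i\|_{1,\infty}+\|b_i\|_{2,1}\lesssim1$. The maximum over $x_j$ of the average of $|v|$ over the other coordinate is $\tilde O(\|v\|_{1,1})$, since $M/\sqrt n\lesssim1$. The product rule therefore gives
\[
\|b_iv\|_{m,1}\lesssim\|v\|_{m,1}\qquad(m=0,1,2).
\]
Since $B_t^*v=\sum_i\nabla_{-l_i}(b_iv)$, the first estimate follows.

For $v_t=U(t,s)v$ we have $v_t=S(t,s)v+\int_s^tS(t,t')\Pi B_{t'}^*v_{t'}\,dt'$. Use (\ref{eqn_smooth}) and $\int_0^T(\sigma+1/n)^{-1}d\sigma\lesssim1$. This gives
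\[
\int_s^T\|v_t\|_{2,1}\,dt\lesssim\|v\|_1+\int_s^T\|v_t\|_{1,1}\,dt ,
\]
and (\ref{eqn_stable}) bounds the right side by $C\|v\|_2$.

For the third estimate, let $\|u\|_{4,\infty}=1$ and $a_m=\sup_{s\le t}\|U(t,s)^*u\|_{m,1}$. The adjoint Duhamel formula gives in the same way $a_{m+2}\lesssim1+a_{m+1}$ for $m=0,1,2$. By (\ref{eqn_stable}), $a_0\le C$. For every integer $k\ge1$, telescoping gives
\[
\|\Delta_jw\|_1\le\frac2k\|w\|_1+\frac{k-1}2\|\Delta_j^2w\|_1 .
\]
Optimizing over $k$ yields $a_1\le C\sqrt{a_0a_2}$. Hence $a_2\lesssim1$, and then $a_3\lesssim1$ and $a_4\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_compress}]
Let $\mathcal B$ be the unit ball of $\|\cdot\|_{1,1}$ in $\cH$. For $g\in\mathcal B$, let $g_k(x_1)$ be its $\tilde O(1)$ Fourier coefficients in $x_2$. On $\{0,\dots,M-1\}$ define the measure
\[
\omega(x_1)=1/M+\sum_k|\Delta_1g_k(x_1)| ,
\]
whose total mass is $\tilde O(1)$. Call a dyadic interval $I$ \emph{heavy} if it has more than one point and $\omega(I)>1/r$. There are $\tilde O(r)$ heavy intervals. Halving heavy intervals until none is left gives a partition into \emph{leaves}. Each leaf $J$ is a single point, or else satisfies $\omega(J)\le1/r$ and hence $|J|\le M/r$.

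For every dyadic $I$ with more than one point, record $w_I=(\omega(I)-1/r)^+$. Also record $w_I$ times the moments of orders $0,\dots,3$ of every $g_k$ on each half of $I$. This record is continuous in $g$ and has at most $s\lesssim r$ nonzero real entries. Multiply it by a Vandermonde matrix with $2s$ rows, which is injective on such vectors. Call the result $a(g)$.

Suppose $a(g)=a(g')$, and let $v=g-g'$. Then $g$ and $g'$ have the same leaves, and on each leaf every $v_k$ is orthogonal to cubic polynomials. So $v_k$ vanishes on single-point leaves. On the other leaves it has mean zero and oscillation at most $2/r$. Thus $|v_k|\le2/r$, and $\|v\|_2\lesssim1/r$. On a leaf $J$, the coefficient $u_k$ of a test function $u$ is within $|J|^3\sum_J|\Delta_1^4u_k|$ of a cubic. Therefore
\[
|\ip vu|\le\sum_k\frac2r\Big(\frac Mr\Big)^4\frac1M\sum_{x_1}|\Delta_1^4u_k|\lesssim r^{-5}\|u\|_{4,1}.
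\]
Define the norm $\|v\|_*=r\|v\|_2+r^5\sup\{\ip vu:\|u\|_{4,1}\le1\}$. We have shown that the fibers of $a$ have diameter less than some $\eta\lesssim1$ in this norm.

By compactness there is $\varrho>0$ such that $|a(g)-a(g')|<\varrho$ implies $\|g-g'\|_*<\eta$. Choose finitely many $g^{(j)}\in\mathcal B$ whose codes are $\varrho/2$-dense in $a(\mathcal B)$. Put
\[
\omega_j(z)=\big(\varrho-|z-a(g^{(j)})|\big)^+,\qquad b(z)=\frac{\sum_j\omega_j(z)g^{(j)}}{\max\{\sum_j\omega_j(z),\varrho/2\}} .
\]
The map $b$ is continuous with values in $\mathcal B$. For $g\in\mathcal B$, the value $b(a(g))$ is a convex combination of points within $\eta$ of $g$. Finally, set $\mathrm{Enc}\,g=(t,t\,a(g/t))$ with $t=\|g\|_{1,1}$, and $\mathrm{Dec}(t,z)=t\,b(z/t)$. Both are defined to be zero for $t\le0$. They are continuous because $a$ and $b$ are bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_ode}]
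There are finitely many steps, and the reachable sets are compact. By Tietze extension and uniform approximation, we may assume that the $G_k$ and $H_k$ are bounded and Lipschitz on the whole space.

Use two registers in $\mathbf R^N$, initially $y_0$, and three accumulators in $\mathbf R^6$, initially zero. During $[t_k,t_{k+1})$, accumulator $k+1\bmod3$ integrates $\theta_t/\delta$, accumulator $k\bmod3$ is frozen, and the third decays to zero at a large rate $\Omega$. Register $k-1\bmod2$ is frozen. For $k\ge1$ the other register $w$ solves
\[
w'=\Omega\big(G_k(\text{frozen register},\text{frozen accumulator})-w\big),
\]
and for $k=0$ it is frozen too. By induction on $k\ge1$, the frozen variables converge to $y_{k-1}$ and $\bar\theta_k$ as $\Omega\to\infty$, uniformly over inputs. We read the output from the frozen register.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_background}]
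Since $\rho$ is smooth, $\|b_i\|_{m,\infty}\lesssim1$ for every fixed $m$. So $B$ loses one derivative, with norm $\tilde O(1)$. The random walk has rates $O(n)$ and drift $O(\sqrt n)$, which gives the estimate for $\cA$.

By (\ref{eqn_smooth}), $Be^{\sigma\cA^0}$ has norm $\tilde O(\sigma^{-1/2})$ with respect to $\|\cdot\|_{m,\infty}$. Hence the iterated Duhamel series for $P_\sigma$ converges geometrically for $\sigma\le\sigma_0$, where $1/\sigma_0\lesssim1$. With (\ref{eqn_smooth}), this proves the first two estimates for $\sigma\le\sigma_0$ and all orders up to $m$. For larger $\sigma$, write $P_\sigma=(P_{\sigma_0/(m+1)})^{m+1}P_{\sigma-\sigma_0}$, and use that the last factor is a contraction of $L^\infty$. The proof for the adjoints is the same, with $L^1$ in place of $L^\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_realize}]
\emph{Varying the staffing.} At an integer state, the rates are affine in the staffing level between consecutive integers. So the relaxed rates are convex combinations of the rates for the levels $n,\dots,n+\lceil\sqrt n\rceil$, with weights that are continuous in the density. Divide the segment into steps of length $\delta=\tau/\lceil n^5\tau\rceil$. In each step, visit these levels in order, for times proportional to their weights. The total variation of the staffing is $O(n^{11/2})\le n^K$. Lemma~\ref{lem_basic}(b), with $\omega_k=0$, bounds the error by $O(n^3\delta)=O(n^{-2})$.

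\emph{Varying the arrival rate.} Put $\delta=\tau/\lceil n^{1/6}\tau\rceil$, which is of order $n^{-1/6}$ when $N\le n^{1/65}$. In each step of length $\delta$, let $a(t)$ be the quantile function of the density $(1-\delta)\rho_t+\delta$, evaluated at a point that moves from $0$ to $1$ and back at constant speed. Then $a$ has this density as its occupation density, vanishes at the ends of each step, and satisfies $|a'|\le2\delta^{-2}$. Take
\[
n_t=n,\qquad\lambda_t=n\mu-\sqrt n\,\big(a'(t)+\mu a(t)\big)=n\mu+O(n^{5/6}).
\]
This input is admissible and continuous in the density. Let $X$ be its padded chain, and let $X^r$ be the relaxed chain, with drift $F^r$. The drift of $X+\sqrt n\,ae_1$ is exactly $F^a(X+\sqrt n\,ae_1)$, where $F^a$ is the drift for arrival rate $n\mu$ and staffing $n+\sqrt n\,a$.

Start the two chains at the same point, and let each type of transition occur jointly at the smaller of its two rates. Put $W=X+\sqrt n\,ae_1-X^r$ and $w(t)=E|W(t)|$. The rates differ by at most $C(\sqrt n\,\delta^{-2}+|W|)$, which bounds the rate of the predictable variation of the martingale part of $W$. The function $F^a-F^r$ is Lipschitz and $O(\sqrt n)$, and at a fixed state its average over a step is $O(\delta\sqrt n)$. Within a step, $X^r$ moves by $O(\sqrt{n\delta})$ in mean. Hence $E|\int_0^t(F^a-F^r)(X^r)\,ds|\le C\sqrt{n\delta}$, and
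\[
w(t)\le C\int_0^tw+C\sqrt{n\delta}+C\Big(\sqrt n\,\delta^{-2}+\int_0^tw\Big)^{1/2}.
\]
Gronwall's inequality gives $w\le C(\sqrt{n\delta}+n^{1/4}/\delta)\le Cn^{5/12}$. Since $a(T_1)=0$, this proves the claim.
\end{proof}

\end{document}
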